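# On the escape from local minimizers in exponentially high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Eyring–Kramers formula gives the time that a noisy gradient method spends near a local minimizer when the step size $\eta$ tends to zero and the dimension $d$ is fixed. Hu, Li, Li and Liu asked for the asymptotics when $d\eta\to\infty$, the regime of neural network training. For the diffusion with spherical noise, we prove that the formula, summed over the saddle points leading out of the well, holds with relative error $O(\sqrt\eta)$ uniformly for $d\le e^{c/\eta}$. We also find the laws of the escape time and of the saddle point used. The main hypotheses are smoothness and stability in the maximum norm; no locality or symmetry is assumed. For discrete stochastic gradient descent with mini-batch noise, we obtain the escape exponent whenever $\eta\log d\to0$. Examples show that Euclidean smoothness is insufficient and that the exponential range of dimensions is optimal up to the constant $c$.

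## 1 Introduction

Noise allows stochastic gradient descent (SGD) to leave a local minimizer. In fixed dimension, the exponent of the escape time is given by large deviation theory, both for the diffusion approximation [10, 12] and for SGD itself [1]. For spherical noise, the Eyring–Kramers formula supplies the prefactor [5]. Recent extensions treat singular wells [19] and non-Gibbsian diffusions [20].

Hu, Li, Li and Liu [12, §4.1, Remark (ii)] observed that training often takes place at $d=10^6$ and $\eta=10^{-4}$. They left open the asymptotics of escape as $\eta\to0$ and $d\eta\to\infty$. The classical picture does not apply there. The process lives at Euclidean distance of order $\sqrt{d\eta}$ from the minimizer, and its excess loss, of order $d\eta$, is far above the barrier. The Laplace approximation behind the formula generally requires $d^2\eta$ to be small [13], and even for product measures it fails once $d\eta$ is large.

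In this paper we prove that the formula nevertheless survives. Let $x^*$ be the minimizer of a well of the loss $F$, and let $T$ be the escape time under spherical noise. Theorem 1 states that

$$\frac1{\mathbb E T}=\big(1+O(\sqrt\eta)\big)\sum_z\frac{\gamma_z}{2\pi}\sqrt{\frac{\det\nabla^2F(x^*)}{|\det\nabla^2F(z)|}}\;e^{-2(F(z)-F(x^*))/\eta}$$

uniformly for $d\le e^{c/\eta}$. The sum is over the saddle points leading out of the well, which may be exponentially many, and $-\gamma_z$ is the negative Hessian eigenvalue at $z$. Theorem 2 gives the escape exponent of discrete SGD when $\eta\log d\to0$.

Eyring–Kramers laws that are uniform in the dimension are known for discretizations of field equations on a bounded domain [2, 3, 4, 7]. There the Hessian eigenvalues tend to infinity and the number of relevant saddle points stays bounded. In our setting all $d$ eigenvalues are of order one. The formula above is the one predicted by Langer's nucleation theory [14], and a rigorous counterpart for discrete lattice models in exponentially large volumes is in [6]. Smoothness conditions in $\ell^p$ norms were used by Sjöstrand [18] to study single wells in high dimension.

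We obtain the prefactor only for the diffusion with spherical noise. We verify our hypotheses for wide two-layer networks, and do not claim them for general deep networks.

Section 2 fixes the setting. Section 3 states the hypotheses and describes the geometry of a well. Section 4 contains the escape theorems, and Section 5 discusses their consequences and limits.

## 2 Background

Let $F(x)=\mathbb E f(x;\zeta)$ on $\mathbb R^d$, where $\zeta$ has law $\mathcal D$. With independent samples $\zeta_k$, SGD is the iteration

$$x_k=x_{k-1}-\eta\nabla f(x_{k-1};\zeta_k).\tag{2.1}$$

When the gradient noise has identity covariance, the diffusion approximation of [12] is

$$dX_t=-\nabla F(X_t)\,dt+\sqrt\eta\,dB_t.\tag{2.2}$$

One unit of time corresponds to $1/\eta$ iterations. Put $\varepsilon=\eta/2$. Then (2.2) is reversible for $\mu(dx)=e^{-F(x)/\varepsilon}dx$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. Let $Q(t)=\{\|x\|\le t\}$. The distance $\operatorname{dist}(x,S)$ is measured in the maximum norm, and $S^t=\{x:\operatorname{dist}(x,S)<t\}$. Let $H_x=\nabla^2F(x)$. We place the local minimizer at $0$, with $F(0)=0$.

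**Definition 1 (Well).** For $h>0$, let $\Omega_h$ be the component of $\{F<h\}$ containing $0$. The *depth* $\Delta$ is the supremum of those $h$ for which $\Omega_h$ contains no other local minimizer. The *well* is $W=\Omega_\Delta$.

When $d\eta$ is large, the process leaves $W$ immediately, although each coordinate has hardly moved. We therefore allow a small tolerance $r>0$ in every coordinate.

**Definition 2 (Escape time and gates).** Let $D=W^r$ and $T=\inf\{t:X_t\notin D\}$. Let $z\in D$ be a nondegenerate critical point with exactly one negative Hessian eigenvalue $-\gamma_z$, and let $e_z$ be a corresponding unit eigenvector. We call $z$ a *gate* if exactly one of the points $z\pm\sqrt r\,e_z$ lies in $W$. We orient $e_z$ so that this point is $z-\sqrt r\,e_z$. With $\mathcal G$ the set of gates, put

$$k_z=\frac{\gamma_z}{2\pi}\sqrt{\frac{\det H_0}{|\det H_z|}}\;e^{-F(z)/\varepsilon},\qquad \Lambda=\sum_{z\in\mathcal G}k_z.$$

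## 3 Wells in high dimension

### 3.1 The assumptions and their consequences

Let $F\in C^4$ and $A_{i_1\dots i_k}=\sup_x|\partial_{i_1}\cdots\partial_{i_k}F(x)|$. Fix $K\ge1$.

- **(A1) Smoothness.** For $k=2,3,4$ and every $i_1$, $\sum_{i_2,\dots,i_k}A_{i_1\dots i_k}\le K$.
- **(A2) Stability.** $\|e^{-tH_0}w\|\le Ke^{-t/K}\|w\|$ for all $w$ and $t\ge0$.
- **(A3) Nondegeneracy.** $W\subset\{|x|\le K\}$. If $x\in W^{1/K}$ and $|\nabla F(x)|\le1/K$, then $|H_x^{-1}|\le K$.

Assumption (A1) bounds the total influence on each coordinate. It allows both sparse and mean-field interactions. Assumption (A2) holds, for example, when $H_0$ is uniformly diagonally dominant. The second part of (A3) is the strong Morse property of [17].

Throughout, $c$ and $C$ are positive constants depending only on $K$. Hölder's inequality with weights $A$ gives

$$\sum A_{i_1\dots i_k}|w^1_{i_1}|\cdots|w^k_{i_k}|\le K\prod_j\|w^j\|_{\ell^{p_j}}\qquad\text{when }\sum_j1/p_j=1.\tag{3.1}$$

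Thus $\nabla F$ is $K$-Lipschitz in both norms, and $|H_{x+w}-H_x|\le K\|w\|$. By (A2), $H_0\succeq K^{-1}I$. Moreover, for $\gamma\ge0$ the matrix $(H_0+\gamma)^{-1}$ has norm at most $K^2$ on $\ell^\infty$, and by symmetry on $\ell^1$.

For $t\in[0,1]$, (3.1) gives $|w\cdot(H_{v+tw}-H_0)w|\le K\|w\|\,|w|(|v|+|w|)$. Hence

$$w\cdot H_{v+tw}\,w\ge\frac{|w|^2}{4K}-K^3|v|^2\|w\|^2\qquad\text{if }\|w\|\le\frac1{2K^2}.\tag{3.2}$$

So $F$ is convex in directions spread over many coordinates.

We fix $a=a(K)\le1/(12K^2)$, subject to one further smallness condition in Lemma 3. Let $\mathcal C$ be the set of critical points in $W^a$.

**Lemma 1.** *The following hold, and the constants in (a) and (c) do not depend on $a$.*

*(a) $|v|^2\le C+CF(v)$ on $W^a$, and $F(v)\ge\Delta-C\operatorname{dist}(v,W)^2$ on $W^a\setminus W$.*

*(b) The only local minimizer in $W^a$ is $0$. Also $c\le\Delta\le C$, and $F\ge c$ on $W\setminus Q(a/2)$.*

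*(c) Each $z\in\mathcal C$ satisfies $F(z)\le\Delta+C\operatorname{dist}(z,W)^2$ and $\|z\|_1\le C$. Every unit eigenvector $e$ of $H_z$ with negative eigenvalue has $\|e\|_1\le C$. Distinct points of $\mathcal C$ are at least $K^{-2}$ apart in the maximum norm, and $\#\mathcal C\le(3d)^C$.*

*(d) On $W^{a/2}$, $|\nabla F(v)|\ge c\min\{1,\min_{z\in\mathcal C}|v-z|\}$.*

*Proof.* (a) Write $v=v'+w$ with $v'\in W$ and $\|w\|<a$. Taylor's formula and (3.2) give $F(v)\ge|w|^2/(8K)-C|w|-C$, which proves the first claim. They also give

$$F(v'+tw)\le(1-t)F(v')+tF(v)+Ct(1-t)\|w\|^2.\tag{3.3}$$

If $F(v)<\Delta-C\|w\|^2$, the whole segment lies in $\{F<\Delta\}$, so $v\in W$. This proves the second claim. Note that (3.3) holds whenever $|v'|\le C$ and $\|w\|\le a$.

(b) If $z\in W^a$ is a local minimizer, then $H_z\succeq K^{-1}I$, so $F$ is convex on $z+Q(a)$. This cube meets $W$. Hence $z\in W$, and $z=0$.

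Since $F=\Delta$ on $\partial W$, we have $\Delta\le K^3/2$. On the ball $|x|\le a/2$, $F$ is strictly convex, and on its boundary $F\ge h:=a^2/(16K)$. Thus $\Delta\ge h$. Every component of $W\cap\{F<h\}$ contains a local minimizer, so this set lies in the ball.

(c) Apply (3.2) on a segment from $W$ to $z$ and use $\nabla F(z)=0$. This bounds $F(z)$, and (a) then gives $|z|\le C$. By (3.1),

$$\|H_0z\|_1=\|H_0z-\nabla F(z)\|_1\le K|z|^2.$$

If $H_ze=-\gamma e$ with $\gamma>0$, then similarly $\|(H_0+\gamma)e\|_1=\|(H_0-H_z)e\|_1\le K|z|$. The two $\ell^1$ bounds follow.

If $z+w$ is also critical, then $|w|/K\le|H_zw|\le K\|w\|\,|w|$, which gives the separation. Rounding coordinates toward zero to multiples of $K^{-2}/2$ is therefore injective on $\mathcal C$. There are at most $(2d+1)^C$ such lattice points of $\ell^1$ norm at most $C$.

(d) By (A3) and the quantitative inverse function theorem, $|\nabla F(v)|\le c$ implies that a critical point lies within Euclidean distance $2K|\nabla F(v)|$ of $v$. ∎

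**Lemma 2.** *Let $v$ be a $C^1$ path in $W^{a/2}$ with $|\dot v+\nabla F(v)|\le b$, where $0\le b\le c$. Then for $s\le t$,*

$$F(v_t)\le F(v_s)+Cb^2-c\min\{1,|v_t-v_s|^2\}.$$

*Proof.* It suffices to treat $b>0$. All distances in this proof are Euclidean. Outside the balls of radius $C_1b$ about $\mathcal C$, Lemma 1(d) gives $|\nabla F|\ge2b$. There $\frac d{dt}F(v)\le-\frac13|\nabla F(v)||\dot v|$.

Suppose a subpath has endpoints at least $\ell$ apart, where $8C_1b\le\ell\le K^{-2}/2$. By separation, it contains a point farther than $\ell/4$ from $\mathcal C$. It therefore contains a piece of length at least $\ell/8$ that stays at least $\ell/8$ from $\mathcal C$. On this piece $F$ drops by at least $c\ell^2$.

In particular, travelling from one ball to a different one lowers $F$ by at least $c$. On the ball about $z$ we have $F=F(z)+O(b^2)$. So the centers of successive distinct balls have decreasing values, and $F$ rises by at most $Cb^2$ over any time interval.

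Apply this bound before and after the piece obtained with $\ell=\min\{|v_t-v_s|,K^{-2}/2\}$. If $\ell<8C_1b$, the last term of the claim is absorbed in $Cb^2$. ∎

### 3.2 An example from wide neural networks

Consider a two-layer network with $n$ neurons $x_i\in\mathbb R^p$, in mean-field scaling and with weight decay $\alpha>0$:

$$F(x)=n\,\mathcal R(m(x))+\frac\alpha2\sum_i|x_i|^2,\qquad m(x)=\frac1n\sum_i\sigma(x_i).$$

Here $\sigma\in C_b^4(\mathbb R^p;\mathbb R^M)$ lists the outputs of one neuron on the data, and the risk $\mathcal R\in C^4$ is convex. For fixed $m^*$, define the single-neuron potential $\Psi(y)=\frac\alpha2|y|^2+\nabla\mathcal R(m^*)\cdot\sigma(y)$.

**Proposition 1.** *Suppose $\Psi$ is a Morse function with at least two local minimizers. Let $m(x^*)=m^*$, with every $x_i^*$ a local minimizer of $\Psi$. For large $n$, the function $F(x^*+\cdot)-F(x^*)$ satisfies (A1)–(A3) with $K$ independent of $n$.*

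*Proof.* A derivative of order $2$, $3$ or $4$ involving $j$ distinct neurons is $O(n^{1-j})$. This gives (A1).

We have $H_{x^*}=P+L$, where $P\succeq cI$ is block diagonal and $L\succeq0$ has entries $O(1/n)$. Therefore $\|Le^{-tH_{x^*}}w\|\le Cn^{-1/2}|e^{-tH_{x^*}}w|\le Ce^{-ct}\|w\|$. Duhamel's formula about $P$ gives (A2).

In any fixed Euclidean ball about $x^*$, we have $m-m^*=O(n^{-1/2})$. A small gradient there puts every neuron near a critical point of $\Psi$, and all but boundedly many near $x_i^*$. The Hessian is uniformly positive on the latter neurons. Up to $O(n^{-1/2})$, the others contribute decoupled invertible blocks. This proves the Morse bound in the ball. If $W$ is bounded uniformly in $n$, (3.2) places all points of $W^a$ with small gradient in such a ball.

It remains to bound $W$. Normalize $F(x^*)=0$, and let $h$ be the least depth of the $\Psi$-wells of the $x_i^*$. By convexity,

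$$0\le F(x)-\sum_i\big(\Psi(x_i)-\Psi(x_i^*)\big)\le Cn|m(x)-m^*|^2.$$

The left inequality keeps every neuron in its own well throughout $\Omega_h$. So $\Omega_h$ lies in a ball of radius $C_2$. Moving one neuron over its barrier and using the right inequality reaches another component of $\{F<h\}$, so $\Delta\le h+o(1)$. By coercivity, $W\cap\{F<h\}\subset\Omega_h$.

Suppose $W$ contains a point at distance $C_2+2$ from $x^*$. Since $W$ contains no other local minimizer, the Morse bound lets us descend from this point by a fixed amount within distance $1$, along the gradient or a direction of negative curvature. We then arrive in $\Omega_h$, a contradiction. ∎

## 4 Limiting behavior of the escape time

### 4.1 Escape under spherical noise

**Theorem 1.** *For every $K$ there is $r_0>0$ with the following property. For $0<r\le r_0$ there are $c_0,C_0>0$, depending only on $K$ and $r$, such that whenever (A1)–(A3) hold and $\eta\log(2d)\le c_0$, the diffusion (2.2) started at $0$ satisfies*

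$$|\Lambda\,\mathbb E_0T-1|\le C_0\sqrt\eta,\qquad \sup_{t\ge0}\big|\mathbb P_0(\Lambda T>t)-e^{-t}\big|\le C_0\sqrt\eta,\tag{4.1}$$

$$\sum_{z\in\mathcal G}\Big|\mathbb P_0\big(\|X_T-z\|\le2\sqrt r\big)-\frac{k_z}\Lambda\Big|\le C_0\eta^{1/4}.\tag{4.2}$$

We prepare the proof with four lemmas. Take $r$ small in terms of $K$, and put $\rho=\sqrt r$ and $\delta=r^5$. Then take $c_0$ small in terms of $K$ and $r$. The symbol $\omega$ denotes a bound $C'e^{-c'/\varepsilon}$, with $C',c'>0$ depending on $K$ and $r$. The choice of $c_0$ lets us absorb factors $(3d)^C$ into $\omega$.

The first lemma compares the Laplace integrals at a gate and at the minimizer. Each may differ from its Gaussian approximation by a factor $e^{\Theta(d\eta)}$, but these factors cancel.

Let $\chi$ be a smooth odd function with $\chi(t)=t$ for $|t|\le a$, $|\chi|\le2a$, $0\le\chi'\le1$ and $|\chi''|\le2/a$. It acts on vectors coordinatewise. Fix a gate $z$, write $e=e_z$ and $\gamma=\gamma_z$, and set

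$$N_z(w)=F(z+w)-F(z)-\tfrac12w\cdot H_zw,\qquad P=H_z+2\gamma ee^{\top}-H_0.$$

Define $N_0$ in the same way. For $\theta\in[0,1]$, let $M_\theta=H_0+\theta P$ and

$$G_\theta(w)=\tfrac12w\cdot M_\theta w+\big((1-\theta)N_0+\theta N_z\big)(\chi(w)).$$

On $Q(a)$ we have $G_0=F$ and $G_1(w)=F(z+w)-F(z)+\gamma(e\cdot w)^2$. Let $\nu_\theta=Z_\theta^{-1}e^{-G_\theta/\varepsilon}dw$ be the associated probability measure. The constant $Z:=Z_0$ does not depend on $z$.

**Lemma 3.** *Every coordinate has $L^4(\nu_\theta)$ norm at most $C\sqrt\varepsilon$, and $\nu_\theta(Q(\delta))\ge1-\omega$. Moreover,*

$$\frac{Z_1}{Z}=\big(1+O(\sqrt\varepsilon)\big)\sqrt{\frac{\det H_0}{|\det H_z|}},\qquad c\le\frac{\det H_0}{|\det H_z|}\le C.$$

*Proof.* We have $M_\theta\succeq K^{-1}I$, and Lemma 1(c) gives $\sum_{ij}|P_{ij}|\le C$. So $P$ maps $\ell^\infty$ to $\ell^2$ with norm at most $C$. The identity $M_\theta^{-1}=H_0^{-1}-\theta M_\theta^{-1}PH_0^{-1}$ then bounds $M_\theta^{-1}$ on $\ell^\infty$.

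Write $\nabla G_\theta(w)=M_\theta w+g(w)$. Then

$$|g_i(w)|\le\tfrac12\sum_{jk}A_{ijk}|\chi(w_j)||\chi(w_k)|,\qquad |\nabla g|\le6Ka\le\frac1{2K}.$$

Thus $\nabla^2G_\theta\succeq(2K)^{-1}I$. Let $m$ be the mean of $\nu_\theta$. Concentration for strongly log-concave measures [16] gives

$$\nu_\theta(|w_i-m_i|>t)\le2e^{-t^2/(4K\varepsilon)}.$$

Since $\mathbb E\nabla G_\theta=0$,

$$\|m\|\le C\max_j\mathbb E\chi(w_j)^2\le C(a\|m\|+\varepsilon),$$

where $C$ does not depend on $a$. We choose $a$ with $Ca\le1/2$. Then $\|m\|\le C\varepsilon$, and the first two claims follow.

Integration by parts gives $\mathbb E[\nabla G_\theta(w)w^\top]=\varepsilon I$. Hence $\mathbb E[ww^\top]=\varepsilon M_\theta^{-1}+O(\varepsilon^{3/2})$, uniformly in the entries. Also

$$|N_z(w)-N_0(w)|\le\sum A_{ijkl}|z_i||w_j||w_k||w_l|,$$

and the right side has mean at most $C\|z\|_1\varepsilon^{3/2}$. Consequently,

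$$\frac d{d\theta}\log Z_\theta=-\frac1\varepsilon\mathbb E\,\partial_\theta G_\theta=-\tfrac12\operatorname{tr}(PM_\theta^{-1})+O(\sqrt\varepsilon).$$

The trace is bounded by $C$ and equals $\frac d{d\theta}\log\det M_\theta$. Integrate in $\theta$, using $\det M_1=|\det H_z|$. ∎

The next lemma bounds the relative mass of a region by the least loss available within a small cube.

**Lemma 4.** *For $0\le h\le\Delta+1$,*

$$\mu\{x\in D:F\ge h\text{ on }x+Q(\delta)\}\le CZe^{-(h-C\delta)/\varepsilon}.$$

*In particular, $(1-\omega)Z\le\mu(Q(\delta))\le\mu(D)\le(1+\omega)Z$.*

*Proof.* For $x$ in this set, let $v$ minimize $F$ on $x+Q(\delta)$. Put $y=x-v$ and $p=\nabla F(v)$. Optimality gives $p\cdot y=\delta\|p\|_1$. As in Lemma 1(c), $\|v\|_1\le K^2(\|p\|_1+K|v|^2)$. Taylor's formula gives

$$F(x)-F(y)-F(v)-p\cdot y=\int_0^1(1-t)\,y\cdot(H_{v+ty}-H_{ty})y\,dt\ge-K\delta^2\|v\|_1.$$

With $\beta=\delta/(4K^2)$, these estimates and Lemma 1(a) yield

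$$F(x)\ge F(y)+h-C\delta+2\beta\|v\|_1.$$

Round each coordinate of $v$ at random to an adjacent multiple of $\beta/K$, preserving its mean, as in Maurey's empirical method. The result $\hat v$ satisfies $\mathbb E\|\hat v\|_1=\|v\|_1$ and $\mathbb E|\hat v-v|^2\le\beta\|v\|_1/K$. Hence $\mathbb EF(x-\hat v)\le F(y)+\beta\|v\|_1$. Some lattice point $\hat v$ therefore satisfies

$$x-\hat v\in Q(a),\qquad F(x)\ge F(x-\hat v)+h-C\delta+\beta\|\hat v\|_1.$$

Integrate over $x$ and sum over $\hat v$. Since $\mu(Q(a))\le Z$, the mass in question is at most

$$Ze^{-(h-C\delta)/\varepsilon}\Big(\sum_{j\in\mathbb Z}e^{-\beta^2|j|/(K\varepsilon)}\Big)^d.$$

The last factor is bounded because $\varepsilon\log(2d)\le\beta^2/K$.

By Lemma 1(a,b), this bound applies to $D\setminus Q(a)$ with $h=c$. Together with Lemma 3, this proves the last assertion. ∎

We now turn to the dynamics. In the manner of Da Prato and Debussche [8], we split the process into a background that is small in every coordinate and a remainder of bounded Euclidean norm. Put $t_0=e^{r^3/\varepsilon}$, and let $\nu_*$ be the law of $X_{t_0}$ under $\mathbb P_0$.

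**Lemma 5.** *(a) For $x\in D$ and measurable $0\le g\le1$, $\ \mathbb E_x[g(X_{t_0});T>t_0]\le\nu_*(g)+\omega$.*

*(b) If $x=v+y$ with $v\in W$, $F(v)\le\Delta-r^{3/2}$ and $\|y\|\le r^{5/4}$, then $\mathbb P_x(T\le t_0)\le\omega$.*

*Proof.* Let $Y$ solve (2.2) with $\|Y_0\|\le\ell$, where $r^{5/4}\le\ell\le Cr$. Except with probability $Cd\,t_0e^{-c\ell^2/\varepsilon}\le\omega$, every coordinate of $\sqrt\eta B$ oscillates by at most $\ell$ on every unit interval in $[0,t_0]$. On this event, (A2) and the identity

$$\int_0^te^{-(t-s)H_0}dB_s=e^{-tH_0}B_t+\int_0^tH_0e^{-(t-s)H_0}(B_t-B_s)\,ds$$

bound the noise term in Duhamel's formula by $C\ell$. Since $\|\nabla F(Y)-H_0Y\|\le K\|Y\|^2$, a continuity argument gives

$$\sup_{t\le t_0}\|Y_t\|\le C\ell\quad\text{with probability at least }1-\omega.\tag{4.3}$$

If $X$ and $Y$ use the same Brownian motion, then $v_t=X_t-Y_t$ satisfies, by (3.1),

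$$|\dot v+\nabla F(v)|=|\nabla F(Y+v)-\nabla F(Y)-\nabla F(v)|\le K\|Y\|\,|v|.\tag{4.4}$$

For (b), take $Y_0=y$ and work on the event (4.3). While $v_t\in W$, Lemma 2 gives $F(v_t)\le\Delta-r^{3/2}+Cr^{5/2}$. So $v_t$ stays in $W$ and $X_t$ stays in $D$.

For (a), write $x=v_0+Y_0$ with $v_0\in W$ and $\|Y_0\|<r$. Work on the event that $T>t_0$ and (4.3) holds. Then $v_t\in W^{Cr}$. Lemmas 1(a) and 2, with (4.4) and a continuity argument, give $F(v_t)\le\Delta+1$ and $|v_t|\le C$. Thus Lemma 2 applies with $b=Cr$.

Choose $C_3$ so that every Euclidean displacement of $v$ by $C_3r$ lowers $F(v)$ by $r^2$. There are at most $Cr^{-2}$ successive such displacements. At time $0$ or at one of the corresponding stopping times, before $t_0/2$, there therefore begins an interval of length $\sqrt{t_0}$ in which $v$ moves by at most $C_3r$. Integrating (4.4) over a unit of time shows that $|\nabla F(v)|\le Cr$ there. By Lemma 1(d), $\|X-z\|\le Cr$ throughout the interval, for some $z\in\mathcal C$.

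Suppose $z\ne0$. Then $H_z$ has a unit eigenvector $e$ with eigenvalue $-\gamma\le-1/K$. Since $\|e\|_1\le C$, the coordinate $s=e\cdot(X-z)$ satisfies

$$|s|\le Cr,\qquad ds=\big(\gamma s+O(r^2)\big)dt+\sqrt\eta\,d(e\cdot B).$$

Remaining near $z$ for time $L=K\log(1/r)$ forces

$$\Big|s_0+\sqrt\eta\int_0^Le^{-\gamma t}d(e\cdot B_t)\Big|\le Cr^2.$$

This has probability at most $1-ce^{-Cr^4/\varepsilon}$. Since $r^4\ll r^3$, remaining for time $\sqrt{t_0}$ has probability at most $\omega$. Hence, up to probability $\omega$, the event $T>t_0$ implies that $X$ visits $Q(Cr)$ by time $t_0/2$.

It remains to show that, from any point of $Q(Cr)$, the law at any time in $[t_0/2,t_0]$ is within $\omega$ of $\nu_*$ in total variation. By (4.3), both processes lie in $Q(C'r)$ when $\varepsilon^{-2}+1$ units of time remain, up to probability $\omega$. Drive them with the same noise for time $\varepsilon^{-2}$. By (4.3) again they stay in $Q(a)$, where $\nabla^2F\succeq(2K)^{-1}I$. Their Euclidean gap becomes at most $\sqrt d\,e^{-1/(2K\varepsilon^2)}\le e^{-1/\varepsilon}$. Closing the gap linearly in the last unit of time requires an extra drift of size at most $Ce^{-1/\varepsilon}$. Girsanov's theorem and Pinsker's inequality finish the proof. ∎

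Finally we construct a test function. Let $\mathcal G'$ consist of the gates with $F(z)\le\Delta+2r^4$, and put $B_z=z+Q(2r^{3/2})$. With $s=e_z\cdot(x-z)$, define $\psi_z(x)=1$ for $s\le-r^2$, $\psi_z(x)=0$ for $s\ge r^2$, and in between

$$\psi_z(x)=\int_s^{r^2}e^{-\gamma_zt^2/2\varepsilon}dt\Big/\int_{-r^2}^{r^2}e^{-\gamma_zt^2/2\varepsilon}dt.$$

**Lemma 6.** *We have $\min_{\mathcal G}F=\Delta$. There are a set $E\subset D$ with $\mu(E)\le\omega Ze^{-\Delta/\varepsilon}$ and a Lipschitz function $0\le\varphi\le1$, compactly supported in $D$, with $|\nabla\varphi|\le C\varepsilon^{-1/2}$ and $\varphi=1$ on $Q(\delta)$, such that on $D\setminus E$:*

*(i) $\varphi=\psi_z$ in each $B_z$, $z\in\mathcal G'$, and $\varphi\in\{0,1\}$ outside these boxes;*

*(ii) $\varphi=1$ where $\rho\le\|x-z\|\le2\rho$ for some $z\in\mathcal G'$.*

*Proof.* **Labels.** Call $v$ *decided* if the gradient flow from $v$ reaches $\{F<\Delta\}$. Give it label $1$ if the flow enters $W$, and label $0$ otherwise. Decided points form an open set on which the label is locally constant.

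Let $v\in W^{3r}$ and $F(v)\le\Delta+h$, with $0<h\le Cr^2$. Lemma 2 with $b=0$ gives the following alternative:

$(*)$ Within Euclidean distance $C\sqrt h$ of $v$, the flow either reaches $\{F<\Delta\}$ or converges to a critical point with value in $[\Delta,\Delta+h]$.

Set $S'=W^{3r}\cap\{F\le\Delta+2r^4\}$ and $S=W^{2r}\cap\{F\le\Delta+r^4\}$. Consider $z\in\mathcal C\cap W^{4r}$ with $\Delta\le F(z)\le\Delta+2r^4$. By Lemma 1(b), $H_z$ has negative eigenvalues. Let $e$ be a unit vector in the span of their eigenvectors. Near $z$, $F$ is uniformly concave in direction $e$, and

$$F(z\pm\rho e+w)\le\Delta-cr\qquad\text{for }|w|\le r.\tag{4.5}$$

From a point of $\{F<\Delta\}$ within Euclidean distance $r$ of $z$, move by $\rho$ in whichever of the directions $\pm e$ is downhill. By (4.5), the point is joined within $\{F<\Delta\}$ to the corresponding point $z\pm\rho e$. Also $F(z+te)<\Delta$ for $Cr^2\le|t|\le\rho$. So if either of $z\pm\rho e$ lies in $W$, then $\operatorname{dist}(z,W)\le Cr^2$.

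If $H_z$ has at least two negative eigenvalues, (4.5) joins $z+\rho e$ to $z-\rho e$ along a circle. Thus, unless $z\in\mathcal G'$, both or neither of these points lie in $W$. All decided points of $S'$ within Euclidean distance $r/2$ of $z$ then have the same label. We give that label to the undecided points there too.

The label is now defined and locally constant on $S'$, except at points whose flow converges to a gate in $\mathcal G'$. These points are within $Cr^2$ of that gate. Points with label $1$ are within $Cr^2$ of $W$.

**The lowest gate.** Every gate has $F(z)\ge\Delta$, since otherwise the segment joining $z\pm\rho e_z$ would lie in $\{F<\Delta\}$. For small $h>0$, the set $\Omega_{\Delta+h}$ contains another local minimizer, which is outside $W^a$. It therefore contains a path in $S'$ from $0$ to $\partial D$. The label cannot remain $1$ along this path. So some point of the path flows to a gate, whose value is below $\Delta+h$. Since $\mathcal G$ is finite, $\min_{\mathcal G}F=\Delta$.

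**Labels near a gate.** Let $z\in\mathcal G'$ and $v=z+w\in S$, with $\frac12r^{3/2}\le\|w\|\le4r^{3/2}$. Put $s=e_z\cdot w$. Taylor's formula gives

$$r^4\ge F(v)-F(z)\ge c|w|^2-Cs^2.$$

Since $|s|\le C\|w\|$, it follows that $|s|\ge cr^{3/2}$ and $|w|\le Cr^{3/2}$. By $(*)$, the flow reaches $\{F<\Delta\}$ within distance $Cr^2$. At the point reached, $e_z\cdot\nabla F=-\gamma_zs+O(r^2)$. The downhill direction is thus $\operatorname{sign}(s)e_z$, and the label of $v$ is $\mathbf 1_{\{s<0\}}$.

**Construction.** For $x\in S+Q(\delta)$, set $\varphi(x)=\psi_z(x)$ if $x\in B_z$ for some $z\in\mathcal G'$. Otherwise let $\varphi(x)$ be the label of any $v\in S$ with $\|x-v\|\le\delta$.

By (3.3), two points of $S$ at distance at most $3\delta$ are joined by a segment in $S'$. Away from the gates they therefore have the same label, so $\varphi$ is well defined. By the preceding step, the two rules agree where $r^{3/2}\le\|x-z\|\le3r^{3/2}$. Thus $\varphi$ is $C\varepsilon^{-1/2}$-Lipschitz in the maximum norm for pairs at distance at most $\delta$. The same holds for all pairs, because $0\le\varphi\le1$.

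Since $\varphi$ vanishes off $W^{r/2}$, we may also set $\varphi=0$ off $W^{3r/4}$. Take a Lipschitz extension to $\mathbb R^d$ and truncate it to $[0,1]$. Put $E=D\setminus(S+Q(\delta))$. Lemma 4 with $h=\Delta+r^4$ bounds $\mu(E)$, and (i) holds by construction.

For (ii), choose $v\in S$ within $\delta$ of $x$, and join it to $W$ by a segment of length less than $2r$ in the maximum norm. By (3.3), $F\le\Delta+Cr^2$ on the segment. The segment stays at least $\rho/2$ from $\mathcal C$, so all its points are decided by $(*)$. Hence $v$ has label $1$. ∎

*Proof of Theorem 1.* Let $\mathcal E(g,h)=\varepsilon\int_D\nabla g\cdot\nabla h\,d\mu$ and $\mathcal E(g)=\mathcal E(g,g)$. We use the standard theory of the diffusion killed outside a bounded connected open set [11, 15]. Its principal eigenvalue is

$$\lambda=\min_{g\in H_0^1(D)\setminus\{0\}}\mathcal E(g)/\mu(g^2).$$

The eigenfunction $u$ is positive, continuous and bounded in $D$, and $\mathbb E_x[u(X_t);T>t]=e^{-\lambda t}u(x)$. The probability measure $\pi\propto u\mu$ satisfies $\mathbb P_\pi(X_t\in\cdot\,,T>t)=e^{-\lambda t}\pi$. Normalize $\sup u=1$ and extend $u$ by zero. Steps 1 and 3 follow the variational scheme of [5].

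By Lemmas 1(c), 3 and 6,

$$ce^{-\Delta/\varepsilon}\le\Lambda\le(3d)^Ce^{-\Delta/\varepsilon},\qquad \sum_{z\in\mathcal G\setminus\mathcal G'}k_z\le\omega\Lambda.\tag{4.6}$$

**Step 1: upper bound for $\lambda$.** For $z\in\mathcal G'$, the definition of $G_1$ and Lemma 3 give

$$J_z:=\varepsilon\int_{B_z}|\nabla\psi_z|^2d\mu=(1+O(\omega))\frac{\gamma_z}{2\pi}e^{-F(z)/\varepsilon}Z_1=(1+O(\sqrt\varepsilon))\,k_zZ.$$

Therefore $\mathcal E(\varphi)\le\sum_zJ_z+C\mu(E)\le(1+C\sqrt\varepsilon)\Lambda Z$. Since $\mu(\varphi^2)\ge(1-\omega)Z$, we obtain $\lambda\le(1+C\sqrt\varepsilon)\Lambda$. In particular, $\lambda t_0\le\omega$.

**Step 2: the eigenfunction.** Apply Lemma 5(a) to $u$ and take the supremum over $x$. This gives $\nu_*(u)\ge1-\omega$. Applying it to $1-u$ then shows that

$$u(x)\ge1-\omega\quad\text{for every }x\text{ as in Lemma 5(b).}\tag{4.7}$$

This includes $Q(\delta)$. By Lemma 4, each of $\mu(u)$, $\mu(u^2)$ and $\mu(u\varphi)$ equals $(1+O(\omega))Z$.

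**Step 3: lower bound for $\lambda$.** Fix $z\in\mathcal G'$, with $e=e_z$ and $\gamma=\gamma_z$. Consider the tube of points $z+y+se$ with $y\perp e$, $\|y\|\le r^2$ and $|s|\le\rho$. Tubes of different gates are disjoint.

At $s=-\rho$ we have $u\ge1-\omega$, by (4.5) and (4.7). Near $s=\rho$ we have $u=0$, because (4.5) and Lemma 1(a) give $\operatorname{dist}(z+\rho e,W)\ge c\sqrt r$. By Cauchy–Schwarz on almost every line, the tube contributes to $\mathcal E(u)$ at least

$$(1-\omega)\,e^{-F(z)/\varepsilon}\int\frac{\varepsilon\,dy}{I(y)},\qquad I(y)=\int_{-\rho}^\rho e^{(F(z+y+se)-F(z))/\varepsilon}ds.$$

Let $q(y)=\sum_{ijk}A_{ijk}|e_i|y_j^2$. Then

$$F(z+y+se)=F(z+y)-\tfrac12\gamma s^2+R,\qquad |R|\le C|s|\,(q(y)+s^2).$$

Put $m(y)=\int_{-\rho}^\rho e^{-G_1(y+se)/\varepsilon}ds$. If $q(y)\le\sqrt\varepsilon$, the substitution $s=\sqrt\varepsilon\,t$ gives

$$I(y)m(y)\le\Big(\int_{-\rho}^\rho e^{(-\gamma s^2/2+|R|)/\varepsilon}ds\Big)^2\le\frac{2\pi\varepsilon}\gamma\Big(1+C\sqrt\varepsilon+\frac{Cq(y)}{\sqrt\varepsilon}\Big).$$

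Hence

$$\frac\varepsilon{I(y)}\ge\frac\gamma{2\pi}\,m(y)\Big(1-C\sqrt\varepsilon-\frac{Cq(y)}{\sqrt\varepsilon}\Big).$$

This inequality is trivial when $q(y)>\sqrt\varepsilon$.

The tube contains $z+Q(\delta)$, so Lemma 3 gives $\int m\,dy\ge(1-\omega)Z_1$. Since $\|e\|_1\le C$, it also gives $\int mq\,dy\le C\varepsilon Z_1$. The tube therefore contributes at least $(1-C\sqrt\varepsilon)k_zZ$. Summing over $\mathcal G'$ and using Steps 1 and 2, we conclude that

$$\lambda=(1+O(\sqrt\varepsilon))\Lambda.\tag{4.8}$$

**Step 4: the escape time.** Under both $\mathbb P_0$ and $\mathbb P_\pi$, the event $T>t_0$ has probability at least $1-\omega$. Lemma 5(a), applied to $g$ and $1-g$, shows that both killed laws at time $t_0$ are within $\omega$ of $\nu_*$ in total variation. Hence the law of $(T-t_0,X_T)$ under $\mathbb P_0$ is within $\omega$ of the law of $(T,X_T)$ under $\mathbb P_\pi$. Under $\mathbb P_\pi$, $T$ is exponential with rate $\lambda$. With (4.8), this proves the second part of (4.1).

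Let $T^*=\sup_x\mathbb E_xT<\infty$. The Markov property and Lemma 5(a) give

$$T^*\le t_0+\lambda^{-1}+\omega T^*,\qquad \mathbb E_0T\ge\lambda^{-1}-\omega T^*.$$

Thus $\lambda\,\mathbb E_0T=1+O(\omega)$, which proves the first part.

**Step 5: the gate used.** For $z\in\mathcal G'$, let $\xi_z$ be the piecewise linear function of $\|x-z\|$ that equals $1$ up to $\rho$ and $0$ beyond $2\rho$. Put $g_z=\xi_z(1-\varphi)$. These functions have disjoint supports. Dynkin's formula and integration by parts give, first for smooth functions and then by approximation,

$$\mathbb P_\pi(\|X_T-z\|\le2\rho)\ge\mathbb E_\pi g_z(X_T)=\pi(g_z)-\frac{\mathcal E(u,g_z)}{\lambda\mu(u)}.\tag{4.9}$$

By Lemma 6, $\nabla g_z=-\mathbf 1_{B_z}\nabla\psi_z$ almost everywhere on $D\setminus E$. Therefore

$$\sum_z|\mathcal E(\varphi,g_z)+J_z|\le\omega\Lambda Z,\qquad \sum_z\mathcal E(g_z)\le C\Lambda Z.$$

Steps 1–3 also give

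$$\mathcal E(u-\varphi)=\lambda\mu(u^2)-2\lambda\mu(u\varphi)+\mathcal E(\varphi)\le C\sqrt\varepsilon\,\Lambda Z.$$

By Cauchy–Schwarz and disjointness, $\sum_z|\mathcal E(u-\varphi,g_z)|\le C\varepsilon^{1/4}\Lambda Z$. So the probabilities in (4.9) are at least $k_z/\Lambda$, up to errors of total size $C\varepsilon^{1/4}$. The events are disjoint and $\sum_{\mathcal G}k_z/\Lambda=1$. Together with (4.6) and Step 4, this proves (4.2). ∎

### 4.2 Escape under mini-batch noise

We now consider (2.1) itself. Its noise may be state dependent, degenerate and non-Gaussian.

A *control* is a measurable family $(q_t)$ of probability densities with respect to $\mathcal D$. Its path and its cost are

$$\dot\phi_t=-\int\nabla f(\phi_t;\zeta)\,q_t(\zeta)\,\mathcal D(d\zeta),\qquad \int\!\!\int q_t\log q_t\,d\mathcal D\,dt.$$

For a set $O$, the quasi-potential $V(O)$ is the infimum of the costs of controls whose path from $0$ leaves $O$. Put $O^{-\tau}=\{x:x+Q(\tau)\subset O\}$.

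**Theorem 2.** *Assume (A1) and (A2). Suppose every $\nabla f(\cdot;\zeta)$ is bounded by $K$ and $K$-Lipschitz in the maximum norm. Let $\tau>0$, and let $O\ni0$ be a Borel set with $V(O^\tau)\le K$. Suppose the gradient flow from every point of $O^\tau$ lies in $Q(Ke^{-t/K})$ at each time $t$. If $\eta\log(2d)$ is small enough in terms of $K$ and $\tau$, then $\mathcal N=\min\{k:x_k\notin O\}$ satisfies*

$$V(O^{-\tau})-\tau\le\eta\log\mathbb E_0\mathcal N\le V(O^\tau)+\tau.$$

The hypotheses allow the noise covariance to have trace of order $d$. The proof uses the relative entropy method of [9] and is given in Appendix A.

## 5 Effects of the dimension

Theorem 1 has three consequences for training with spherical noise.

(i) Each gate has a prefactor between two constants. Up to a constant factor, the dimension therefore acts only through the number of gates at each height. By (4.6), $\eta\log\mathbb E_0T=2\Delta+O(\eta\log(2d))$.

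(ii) By (4.2), the lowest gate need not be the one used. Many slightly higher gates can outweigh it.

(iii) Gates have bounded $\ell^1$ norm, so at the escape time only boundedly many coordinates have moved appreciably. A control in Theorem 2 can instead move all coordinates at bounded cost. This suggests one explanation for the finding in [12, §6] that adding spherical noise did not reproduce small-batch training.

The last result shows the limits of Theorem 1.

**Proposition 2.** *Let $\eta\to0$.*

*(a) Whenever $d\eta\to\infty$, there are losses satisfying (A2) and (A3), with derivatives of each order $k\ge2$ bounded in Euclidean operator norm uniformly in $d$, such that $\Lambda^{-1}\ge e^{c/\eta}$ but $\mathbb P_0(T\le6)\to1$.*

*(b) There are losses satisfying (A1)–(A3) with fixed $K$ for which (4.1) fails when $\eta\log d$ tends to a finite limit greater than $2\Delta$.*

*Proof.* Fix a smooth coercive double-well Morse function $U$ on $\mathbb R$, quadratic near infinity. Let $0$ be a local minimizer with $U(0)=0$ and with well contained in $(-1,1)$.

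(a) Choose $g\in C_c^\infty$ with $U(s)+g(s)=-s$ on $[-3,3]$. Choose a smooth $\vartheta$ equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. On $\mathbb R\times\mathbb R^{d-1}$, put

$$F(s,y)=U(s)+\tfrac12|y|^2+g(s)\,\vartheta\big(|y|^2/(d\eta)\big).$$

The Euclidean derivative bounds hold. For $|y|^2\le d\eta/8$ the last term vanishes, and elsewhere $|\nabla F|\ge|y|/2$. So (A2) and (A3) hold, and $\Lambda$ is the rate for $U$.

By Itô's formula, $|y_t|^2/(d\eta)$ converges in probability to $(1-e^{-2t})/2$, uniformly on $[0,6]$. This limit exceeds $1/4$ for $t\ge1$. From then on, $s$ has drift $1$ on $[-3,3]$ and vanishing noise. With probability tending to one, $|s|$ exceeds $2$ by time $6$.

(b) Take $F(x)=\sum_iU(x_i)$. Then $\Lambda\ge cd\,e^{-2\Delta/\eta}\to\infty$. On the other hand, Grönwall's inequality gives $\mathbb P_0(T\le t)\le Cd\,e^{-cr^2/(\eta t)}$ for $t\le1$. This tends to zero for a small fixed $t$. ∎

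## A Proof of Theorem 2

All distances here are in the maximum norm. Take $\alpha>0$ small in terms of $K$ and $\tau$.

**Controlled paths forget their starting point.** There is $t_\alpha$, depending only on $K$ and $\alpha$, such that every controlled path $\phi$ in $\overline{O^\tau}$ with cost at most $K+1$ has the following properties:

1. It visits $Q(\alpha)$ in every time interval of length $t_\alpha$.
2. A path with the same control that is within $2\alpha$ of $\phi$ at some time stays within $C\alpha$ afterwards.

By Pinsker's inequality, a control of cost $\beta$ on a window of length $L$ perturbs $-\nabla F$ by a field whose size and Lipschitz constant have time integrals at most $K\sqrt{2L\beta}$. Choose $L$ large and then $\beta$ small. By Grönwall's inequality, $\phi$ ends every window of cost at most $\beta$ in $Q(\alpha)$. At most $(K+1)/\beta$ disjoint windows cost more, which proves property 1.

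For property 2, choose $L$ with $Ke^{-L/K}\le1/4$. By (A1), (A2) and Grönwall's inequality, there are $a',\beta'>0$, depending on $K$, such that a window of cost at most $\beta'$ contracts distances in $Q(2a')$ by $1/2$. The argument for property 1 shows that all but $C$ consecutive windows start with $\phi\in Q(a')$ and cost at most $\beta'$. Each remaining window expands distances by at most $e^{KL}$. Property 2 follows.

**Comparison with SGD.** Let $\mathbb Q\ll\mathbb P$ be any law of $(\zeta_1,\dots,\zeta_n)$, with $n\eta$ bounded in terms of $K$ and $\alpha$. Use the conditional densities $q_k$ of $\zeta_k$ given the past as a piecewise constant control, with path $\phi$ from $x_0$. By the chain rule for relative entropy, its expected cost is $\eta\,\mathrm{KL}(\mathbb Q\|\mathbb P)$. The sums

$$\eta\sum_{j\le k}\Big(\nabla f(x_{j-1};\zeta_j)-\int\nabla f(x_{j-1};\zeta)\,q_j\,d\mathcal D\Big)$$

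form a $\mathbb Q$-martingale with coordinate increments at most $2K\eta$. Azuma's and Grönwall's inequalities give

$$\mathbb Q\Big(\max_{k\le n}\|x_k-\phi_{k\eta}\|>\alpha\Big)\le2d\,e^{-c(K,\alpha)/\eta}\le\alpha.\tag{A.1}$$

**Lower bound.** Fix $k$, put $n=\min\{k,\lceil t_\alpha/\eta\rceil\}$, and condition on the past up to step $k-n$, with $\mathcal N>k-n$. Write $e^{-I/\eta}$ for the conditional probability that $\mathcal N=k$.

Suppose $I\le K$, and let $\mathbb Q$ be the law conditioned further on $\mathcal N=k$. Its expected cost is $I$. By (A.1), some outcome gives a controlled path in $O^\tau$, of cost at most $I/(1-\alpha)$, that ends within $\alpha$ of the complement of $O$. This path visits $Q(\alpha)$, either by property 1 or because it starts at $0$. Restart it from $0$ at that time. By property 2, the new path leaves $O^{-\tau}$. Hence $I\ge(1-\alpha)V(O^{-\tau})$.

The same inequality is trivial if $I>K$. Thus $\mathbb P_0(\mathcal N=k)\le p:=e^{-(1-\alpha)V(O^{-\tau})/\eta}$ for every $k$, and $\mathbb E_0\mathcal N\ge1/(2p)$.

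**Upper bound.** Take a control of cost at most $V(O^\tau)+\alpha$, stopped when its path first leaves $O^\tau$. By property 1, it has a final piece of duration at most $t_\alpha$ that starts in $Q(\alpha)$. Precede this piece by the control $q=1$ for time $K\log(K/\alpha)$. By property 2, the resulting path from any $x\in O$ ends at distance at least $\tau-C\alpha$ from $O$.

Average the control over successive intervals of length $\eta$. This does not increase the cost, and it changes the path by $O(\eta)$. Let $\mathbb Q$ be the corresponding product law, on $n=O(1/\eta)$ steps. By (A.1), $\mathbb Q(\mathcal N\le n)\ge1-\alpha$. The entropy inequality $\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ gives

$$\inf_{x\in O}\mathbb P_x(\mathcal N\le n)\ge p':=\exp\Big(-\frac{V(O^\tau)+\alpha+\eta\log2}{(1-\alpha)\eta}\Big).$$

By the Markov property, $\mathbb E_0\mathcal N\le n/p'$. Both bounds of Theorem 2 follow by taking $\alpha$, and then $\eta\log(2d)$, small enough. ∎
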